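\documentclass[aps,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{{\rm e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{A universal rule for patch foraging decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Animals must often feed in habitats about which they know nothing. Normative models of patch leaving prescribe a different strategy for each kind of habitat, and assume the forager knows the distribution of patch types or a parametric family containing it. We prove that one rule with no adjustable parameters is within a constant factor of optimal for all distributions at once. The rule is to stay in a patch for one travel time, plus one more travel time for each average patch's worth of food found there. Food encounters are random, and their rate may fall with consumption in any way or not at all. For every amount of food, the rule collects that amount in at most 25 times the mean time needed by an ideal Bayesian forager that knows the environment and the amount, and may return to earlier patches. The factor falls to $3+o(1)$ when no patch holds a sizable part of the food required, and the long term intake rate is always at least a third of the optimum. No uninformed strategy has a worst case factor below 3, and any strategy that always becomes optimal in the long run has an unbounded factor. If encounter rates may rise with consumption, no finite factor is possible.
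\end{abstract}

\maketitle

\section{Introduction}

A forager in a patchy habitat repeatedly decides whether to keep searching or to move on. The marginal value theorem (MVT) solves this problem for an animal that knows both its present intake rate and the best average rate its habitat allows~\cite{charnov}. When food comes in randomly timed chunks, the present rate must be inferred, and the best policy depends on the whole distribution of patch types~\cite{oaten,green,mcnamara}. Even its form changes. A find should prolong the visit in some environments and shorten it in others~\cite{iwasa}.

Kilpatrick, Davidson and El Hady~\cite{kde} organized many such cases within one sequential inference model and connected them to the evidence accumulators studied in neuroscience. They obtained a taxonomy of strategies for non-depleting patches, depleting patches and revisited patches, and began to study how a forager could learn which environment it is in. Kilpatrick and El Hady~\cite{ke} recently developed this learning problem for a small number of patch types. They found that modeling the environment pays, as long as the model is roughly correct.

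This leaves open how much a forager needs to know. A generalist cannot count on any parametric model~\cite{hutchinson}. Most of the food may lie in patches so rare that it has not yet seen one, and it may need that food long before any estimate converges. The cost of ignorance could plausibly grow without bound as habitats become more varied.

We show that it does not. Consider a forager that leaves a patch when its time there reaches
\[
(\text{travel time})\times\left(1+\frac{\text{food found in this patch}}{\text{mean food per patch so far}}\right),
\]
where the mean includes the current patch. We call this the \emph{share rule}. Our analysis has three parts:
\begin{itemize}
\item We bound the performance of every informed forager by the harvest of an accumulator with a fixed increment (Section~\ref{sec:fixed}).
\item We control the time the share rule spends in patches by comparing it with a harvest computed in hindsight, which is symmetric in the patches visited (Sections~\ref{sec:quota} and~\ref{sec:other}).
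\item We limit all uninformed foragers using environments that look alike but reward different uses of time (Section~\ref{sec:limits}).
\end{itemize}
The conclusions hold for any distribution of patch types and any law of depletion:
\begin{itemize}
\item The share rule reaches every food quota in at most 25 times the optimal mean time (Theorem~\ref{thm:main}, our main result). There is no additive term and no initial learning period.
\item The factor approaches 3 when patches are small compared with the quota. The long term rate is at least a third of the optimum, and a constant factor in time also suffices for intake by a deadline (Theorems~\ref{thm:small}--\ref{thm:deadline}).
\item No uninformed strategy guarantees a factor below 3, and eventual optimality is incompatible with any finite factor (Theorem~\ref{thm:lower}). Finite factors exist only because feeding never improves a patch (Theorem~\ref{thm:rise}).
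\end{itemize}

\section{Foraging model for unknown environments}

\subsection{Full model}

The arena contains infinitely many patches. Each has a hidden type
\[
\Lambda=(\lambda_0,\lambda_1,\dots),\qquad \infty>\lambda_0\ge\lambda_1\ge\dots\ge0,
\]
where $\lambda_k$ is the encounter rate after $k$ chunks have been eaten. Let $S_k$ be the total search time in the patch at which chunk $k$ is found, with $S_0=0$. Given $\Lambda$, the gaps $S_{k+1}-S_k$ are independent and exponential with rates $\lambda_k$. Patches are independent and identically distributed. An \emph{environment} is any distribution of $\Lambda$ with $\Pb(\lambda_0>0)>0$. No moment conditions are imposed.

Each trip to a patch, including the first, takes a known time $\tau>0$. A \emph{strategy} decides when to leave and where to go using past observations and private randomness. It may return to earlier patches, which remain depleted. Write $F(t)$ for the number of chunks eaten by time $t$, and $T_x$ for the time at which $F$ reaches an integer quota $x\ge1$. Our benchmark is
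\[
T_x^*=\inf \E T_x ,
\]
where the infimum is over all strategies, chosen with full knowledge of the environment and of $x$. This is the performance of the ideal Bayesian forager, and no hierarchical learner can improve on it. Note that $\tau\le T_x^*<\infty$. A strategy is \emph{uninformed} if it is the same for all environments and quotas.

\subsection{The share rule}

Suppose the forager is in its $n$th patch, has found $K$ chunks there, and has found $F$ chunks in total, including these $K$. Under the share rule it leaves for a new patch as soon as its time in the patch reaches
\begin{equation}
\tau\left(1+n\frac{K}{F}\right),\qquad 0/0:=0. \label{rule}
\end{equation}
The rule is uninformed and needs only three counters and a timer. It is an accumulator that drifts toward departure and is pushed back by each encounter, with food measured against the running mean $F/n$. Because the current patch enters this mean, no visit lasts longer than $(n+1)\tau$.

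From here on we choose units so that $\tau=1$. Let $K_n$ be the harvest from patch $n$, let $F_n=K_1+\dots+K_n$, and let $t_n$ be the time of the $n$th departure. Then
\begin{equation}
t_n=\underbrace{n}_{\text{travel}}+\underbrace{n}_{\text{sampling}}+\underbrace{\textstyle\sum_{j\le n} jK_j/F_j}_{\text{exploitation}}. \label{tn}
\end{equation}

\subsection{Idealizing limits}

{\em Linear depletion and non-depletion.} The patches of Ref.~\cite{kde} have $\lambda_k=(\lambda_0-\rho k)_+$, with $\rho=0$ in the non-depleting limit. Our model includes their homogeneous, binary and continuous distributions of $\lambda_0$, and also lets $\rho$ be unknown and vary between patches.

{\em Steady foraging.} If $F_n/n$ converges to a positive finite limit, the last term of Eq.~(\ref{tn}) is $n+o(n)$. The forager then divides its time equally among the three activities. Section~\ref{sec:limits} shows why three activities are needed.

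\section{Harvesting with a fixed increment}
\label{sec:fixed}

We first study a simpler forager, which allows a patch one unit of time plus a fixed increment $b>0$ per chunk. Its harvest, capped at $x$, is
\[
G(b)=\#\{1\le k\le x:\ S_i\le 1+(i-1)b\ \text{ for all } i\le k\}.
\]
For $T\in(0,\infty]$, let $G^T(b)$ count only those $k$ that also satisfy $S_k-S_1\le T$. Thus $G^\infty=G$, and finite $T$ is needed only for Theorem~\ref{thm:deadline}. Both counts are nondecreasing and right continuous in $b$. We write $G_j$ for the function belonging to patch $j$.

\begin{lemma}\label{lem:patch}
Let $\theta>0$. Suppose some strategy, halted at a stopping time $\Theta\le\min(T_x,T)$ of finite mean, has $\E F(\Theta)>\theta\,\E\Theta$. Then $\E G^T(1/\theta)>\theta$.
\end{lemma}

\begin{proof}
Assume instead that $g:=\E G^T(1/\theta)\le\theta$. Let $K(s)$ count the encounters in one patch. We will show that every stopping time $\sigma\le\min(S_x,T)$ of this process with finite mean satisfies
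\begin{equation}
\E[K(\sigma)-\theta\sigma]\le\theta. \label{onepatch}
\end{equation}
This is enough, even when returns are allowed. Number the patches in order of first visit, and condition on the forager's randomness and on all patches except $j$. Whether patch $j$ is entered by time $\Theta$ is then determined, and the total search time there is a stopping time for its own encounters. Applying Eq.~(\ref{onepatch}) and summing over $j$ bounds $\E F(\Theta)$ by $\theta$ times the mean of the total search time plus the number of patches entered. This is at most $\theta\,\E\Theta$, a contradiction.

{\em Value of an informed visit.} Nothing is observed before the first encounter, so $\min(\sigma,S_1)=\min(s_0,S_1)$ for a constant $s_0\in[0,\infty]$. Given $\Lambda$, the process $K$ has intensity $\lambda_{K(s)}$. The left side of Eq.~(\ref{onepatch}) therefore equals $\E\int_0^\sigma(\lambda_{K(s)}-\theta)\,ds$. Put
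\[
P_k=\Pb(S_{k+1}-S_1\le T\mid\Lambda),\qquad W=1+\sum_{k=1}^{x-1}(1-\theta/\lambda_k)_+P_k ,
\]
where terms with $\lambda_k=0$ are zero. Given $\Lambda$, the search before the first encounter has mean duration $\int_0^{s_0}\e^{-\lambda_0s}ds$. Given also $S_1$, the time in $[S_1,S_1+T]$ with $K(s)=k$ has mean $P_k/\lambda_k$. Discarding the negative contributions with $k\ge1$ gives
\begin{equation}
\E[K(\sigma)-\theta\sigma]\le\int_0^{s_0}\psi(s)\,ds,\qquad \psi(s)=\E\big[\e^{-\lambda_0s}(\lambda_0W-\theta)\big]. \label{flow}
\end{equation}

{\em Survival of the accumulator.} The arrival times $S_i'$ of a Poisson process of rate $\lambda$ satisfy
\begin{equation}
\Pb(S_i'\le ib\text{ for all }i\ge1)\ge\big(1-1/(\lambda b)\big)_+ . \label{ballot}
\end{equation}
Indeed, the left side is the survival probability $\zeta$ of a branching process with Poisson$(\lambda b)$ offspring. For $\lambda b>1$ we have $\zeta>0$ and $1-\zeta=\e^{-\lambda b\zeta}\le1/(1+\lambda b\zeta)$, which rearranges to Eq.~(\ref{ballot}).

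The first $k+1$ gaps in a patch have rates at least $\lambda_k$, so Eq.~(\ref{ballot}) applies to them with $\lambda=\lambda_k$. Also, two events that are both decreasing in independent random variables are positively correlated~\cite{harris}. Requiring $S_{k+1}-S_1\le T$ as well therefore costs at most a factor $P_k$.

{\em The case $\theta\ge1$.} With $b=1/\theta$ we have $1+(i-1)b\ge ib$. Hence
\[
\theta\ge g\ge\E\sum_{k=0}^{x-1}(1-\theta/\lambda_k)_+P_k=\E(W-\theta/\lambda_0)_+\ge\int_0^{s_0}\psi(s)\,ds .
\]

{\em The case $\theta<1$.} Write $\lambda=\lambda_0$ and $q=1-\e^{-\lambda}$. Requiring $S_1\le1$ and applying Eq.~(\ref{ballot}) to the later gaps gives $g\ge\E[qW]$. If $s_0\le1$, then $\int_0^{s_0}\psi\le\E[qW]\le\theta$ and we are done.

Suppose $s_0>1$. The quantity $\lambda W-\theta$ has the sign of $\lambda-\theta$, because $W=1$ when $\lambda\le\theta$. Thus $\e^{\theta s}\psi(s)$ is nonincreasing. If $\psi(1)\le0$, times after 1 add nothing to the integral. Otherwise they add at most $\psi(1)/\theta$. Since $W\ge1$ and $q\ge\lambda\e^{-\lambda}$,
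\[
\int_0^1\psi\le g-\theta\,\E[q/\lambda],\qquad \psi(1)\le g-\E[q-\lambda\e^{-\lambda}]-\theta\,\E\e^{-\lambda},
\]
where $q/\lambda=1$ at $\lambda=0$. Using $g\le\theta$, we obtain
\[
\int_0^{s_0}\psi\le\theta-\E\left[\e^{-\lambda}\left\{\theta\,\frac{\e^\lambda-1}{\lambda}+\Big(\frac1\theta-1\Big)(\e^\lambda-1-\lambda)-\lambda\right\}\right].
\]
By the power series of $\e^\lambda$, the expression in braces is at least
\[
\theta-\Big(1-\frac\theta2\Big)\lambda+\Big(\frac\theta6+\frac1{2\theta}-\frac12\Big)\lambda^2 .
\]
This quadratic in $\lambda$ has discriminant $-1+\theta-5\theta^2/12<0$, so it is positive. Eq.~(\ref{onepatch}) follows.
\end{proof}

Lemma~\ref{lem:patch} applies with $T=\infty$ to every $\theta<x/T_x^*$. By right continuity, $U=T_x^*$ satisfies
\begin{equation}
\E\,G(U/x)\ge x/U. \label{hyp}
\end{equation}
This inequality is all that the proof of our main theorem uses about the ideal forager.

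{\em Comparison with the share rule.} During visit $n$, the increment $n/F$ in Eq.~(\ref{rule}) lies between $n/F_n$ and $n/F_{n-1}$. Consequently
\begin{align}
\min(K_n,x)&\le G_n(n/F_{n-1})&&\text{if }F_{n-1}>0, \label{upper}\\
K_n&\ge G_n(n/v)&&\text{if }v\ge F_n,\ v>0. \label{lower}
\end{align}
For the second bound, note that the departure means $S_{K_n+1}>1+nK_n/F_n\ge1+K_nn/v$.

\section{Minimizing time to reach a food quota}
\label{sec:quota}

\begin{theorem}\label{thm:main}
In every environment and for every quota $x$, the share rule satisfies $\E T_x\le25\,T_x^*$.
\end{theorem}

Throughout this section we stop counting at the quota. Thus $F_n$ stands for $\min(F_n,x)$ and $K_n=F_n-F_{n-1}$. Eq.~(\ref{upper}) still holds, and Eq.~(\ref{lower}) holds whenever $F_n<x$. Let $N$ be the first $n$ with $F_n=x$, and let $w_n=K_n/F_n$ be the share of patch $n$. Then
\begin{equation}
T_x\le2N+X,\qquad X=\sum_{n\le N}nw_n . \label{split}
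\end{equation}
Theorem~\ref{thm:main} follows from Eqs.~(\ref{hyp}) and~(\ref{split}) and the next proposition.

\begin{proposition}\label{prop}
If $U>0$ satisfies Eq.~(\ref{hyp}), then $\E N\le3U$ and $\E X\le19U$.
\end{proposition}

The difficulty lies in $X$. A patch much richer than its predecessors holds the forager for a time of order $n$, even if it contributes almost nothing to the quota. We must show that such detours are rare in every environment.

\subsection{Number of patches visited}

Let $Y_j\in[0,x]$ be $G_j(U/x)$ scaled down to have mean exactly $x/U$. If $j\ge U$ and $F_j<x$, then $K_j\ge Y_j$ by Eq.~(\ref{lower}). By Wald's identity, a sum of the $Y_j$ needs at most $2U$ terms on average to reach $x$, since it is then below $2x$. For any finite stopping time $M$ of the patch sequence, we start this sum after index $\max(M,\lceil U\rceil-1)$ and find
\begin{equation}
\E[(N-M)_+\mid\text{patches }1,\dots,M]\le(U-M)_++2U. \label{remain}
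\end{equation}
Taking $M=0$ gives $\E N\le3U$.

\subsection{A harvest computed in hindsight}

If the harvests $K_j$ were exchangeable, we would have $\E w_n\le1/n$. They are not, because the increment depends on the past. We restore symmetry by applying one self-consistent increment to all of the first $n$ patches:
\[
\Phi_n=\max\Big\{v\in(0,x]:\ \sum_{j\le n}G_j(n/v)\ge v\Big\}.
\]
The sum is nonincreasing and left continuous in $v$, so the maximum exists unless the set is empty. The set is empty exactly when $F_n=0$, and we then put $\Phi_n=0$. The quantity $\Phi_n$ is nondecreasing in $n$ and symmetric in the first $n$ patches.

When $\Phi_n>0$, we divide it among the patches. Let $G_j^+=G_j(n/\Phi_n)$. Let $G_j^-=\lim_{v\downarrow\Phi_n}G_j(n/v)$ if $\Phi_n<x$, and $G_j^-=0$ otherwise. Then $\sum_j G_j^-\le\Phi_n\le\sum_j G_j^+$. Taking the same convex combination of $G_j^-$ and $G_j^+$ for all $j$ gives numbers $h_1,\dots,h_n$, depending on $n$, with
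\begin{equation}
\sum_{j\le n}h_j=\Phi_n,\qquad G_j(n/v)\ge h_j\ \text{ for }v\le\Phi_n,\qquad G_j(n/v)\le h_j\ \text{ for }\Phi_n<v\le x. \label{alloc}
\end{equation}
Permuting the patches permutes the $h_j$. Let $z_n=h_n/\Phi_n$ be the hindsight share of the latest patch, with $z_n=0$ if $\Phi_n=0$. By symmetry,
\begin{equation}
\E[z_n\mid\Phi_n]\le1/n. \label{sym}
\end{equation}

The actual harvest may lag behind the hindsight harvest. Define the lag $\ell_n=\max\{0,\log(\Phi_n/F_n)\}$, with $\ell_n=0$ if $F_n=0$. Let $\mathcal S_n$ be the $\sigma$-field generated by patch $n$ and the unordered collection of the first $n-1$ patches. It determines both $\Phi_{n-1}$ and $\Phi_n$.

\begin{lemma}\label{lem:lag}
$\E[\ell_n\mid\mathcal S_n]\le\kappa:=2\log2$.
\end{lemma}

\begin{proof}
Suppose $0<F_n\le\delta\Phi_n$ with $\delta<1$. For $\delta n\le j\le n$, Eqs.~(\ref{lower}) and~(\ref{alloc}) give $K_j\ge G_j(j/(\delta\Phi_n))\ge h_j$. These $h_j$ sum to at most $\delta\Phi_n$, so
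\[
\sum_{j<\delta n}h_j\ge(1-\delta)\Phi_n .
\]
This is impossible for $\delta\le1/n$, and in particular $\ell_1=0$. For $n\ge2$, each $h_j$ with $j<n$ has conditional mean at most $\Phi_n/(n-1)$. By Markov's inequality the event has conditional probability at most $\delta n/[(n-1)(1-\delta)]$. On $\{\Phi_n>0\}$, therefore,
\[
\E[\ell_n\mid\mathcal S_n]=\int_0^1\Pb(F_n\le\delta\Phi_n\mid\mathcal S_n)\frac{d\delta}{\delta}
\le\frac n{n-1}\int_{1/n}^{1/2}\frac{d\delta}{1-\delta}+\log2\le\frac{n\log2-1}{n-1}+\log2\le\kappa. \qedhere
\]
\end{proof}

Next we show that a large actual share requires either a large hindsight share or a drop in a potential. Define
\[
d(r)=\begin{cases}r,&0\le r\le1,\\ 1+\log r,&r\ge1,\end{cases}\qquad D_n=d(\Phi_n/F_n),
\]
with $D_n=0$ if $F_n=0$. The function $d$ is increasing and concave, $d'(r)\le1/r$, and $D_n\le1+\ell_n$.

\begin{lemma}\label{lem:step}
For every realization and every $n\ge1$,
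\[
w_n+D_n\le D_{n-1}+2z_n+\log\frac n{n-1},
\]
where the logarithm is omitted for $n=1$.
\end{lemma}

\begin{proof}
Drop the subscript $n$ from $F,K,\Phi,h,w,z$, and put $f=F_{n-1}$. The case $F=0$ is trivial. Otherwise Eqs.~(\ref{upper}), (\ref{lower}) and~(\ref{alloc}) give
\begin{equation}
F<\Phi\ \Longrightarrow\ K\ge h,\qquad\qquad f>\Phi\ \Longrightarrow\ K\le h. \label{two}
\end{equation}
If $f=0$, then $h=\Phi$ and $w=z=1$. The first implication forces $F\ge\Phi$, so $D_n\le1$ and the claim holds.

Now let $f>0$ and $\phi=\Phi-h$. If $\phi>0$, Eq.~(\ref{alloc}) gives $\sum_{j<n}G_j(n/\phi)\ge\phi$, and hence $\Phi_{n-1}\ge\phi(n-1)/n$. The latter inequality is trivial if $\phi=0$. With $r_0=\phi/f$, it yields $d(r_0)\le D_{n-1}+\log\frac n{n-1}$. With $r_1=\Phi/F$, it remains to prove
\[
w+d(r_1)\le d(r_0)+2z .
\]

Suppose first that $f\le\phi$, so $r_0\ge1$. Then $r_1\le r_0$. This is clear if $F\ge\Phi$, and otherwise Eq.~(\ref{two}) gives $r_1\le(\phi+h)/(f+h)\le r_0$. Since $1-w=f/F=(1-z)r_1/r_0$, concavity gives
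\[
w\le z+(1-r_1/r_0)\le z+d(r_0)-d(r_1).
\]

Suppose instead that $f>\phi$. Then $F\ge\Phi$, since otherwise Eq.~(\ref{two}) would give $F\ge f+h>\Phi$. Both $r_0$ and $r_1$ are at most 1, so
\[
w+d(r_1)-d(r_0)=\frac{K+\Phi}F-\frac\phi f .
\]
If $f\le\Phi$, the right side equals $(1-\phi/f)+(\Phi-f)/F$, and each term is at most $z$. If $f>\Phi$, then $K\le h$ and the right side is at most $(K+h)/F\le2z$.
\end{proof}

Multiply Lemma~\ref{lem:step} by $n$ and sum up to any $m$. Stirling's inequality $m!\ge\sqrt{2\pi m}\,(m/\e)^m$ gives
\[
\sum_{n=2}^mn\log\frac n{n-1}=(m+1)\log m-\log m!\le m+\tfrac12\log\frac m{2\pi}\le1.03\,m .
\]
Therefore
\begin{equation}
\sum_{n\le m}nw_n+mD_m\le\sum_{n<m}D_n+2\sum_{n\le m}nz_n+1.03\,m. \label{summed}
\end{equation}

\subsection{Time spent exploiting patches}

We now bound $\E X$. Let $M$ be the first $n$ with $\Phi_n=x$, and let $N'$ be the first $n$ with $Y_1+\dots+Y_n\ge x$. Then $M\le\max(\lceil U\rceil,N')$. We have $\E N'\le2U$, and $\Pb(N'\le n)\le n/U$ by Markov's inequality. Hence
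\begin{equation}
\E\max(M,U)\le\E N'+\sum_{n<U}\Pb(N'\le n)\le\frac{5U+1}2 . \label{EM}
\end{equation}

At index $M$ we have $\ell_M=\log(x/F_M)$ and $D_M=1+\ell_M$. Since $w_n\le\log(F_n/F_{n-1})$, the visits after $M$ contribute at most $\max(N,M)\,\ell_M$ to $X$. Adding Eq.~(\ref{summed}) with $m=M$ and using $z_M\le1$, we get
\[
X\le\sum_{n<M}(D_n+2nz_n)+2.03\,M+(N-M)_+\ell_M .
\]

The event $\{M>n\}$ equals $\{\Phi_n<x\}$. By Eq.~(\ref{sym}) and Lemma~\ref{lem:lag}, the sum on the right has mean at most $(3+\kappa)(\E M-1)$. The event $\{M=n\}=\{\Phi_{n-1}<x=\Phi_n\}$ belongs to $\mathcal S_n$, so $\E[\ell_M\mid M]\le\kappa$. Together with Eq.~(\ref{remain}), this bounds the mean of the last term by $\kappa[\E(U-M)_++2U]$. Finally, Eq.~(\ref{EM}) gives
\[
\E X\le(5.03+\kappa)\,\E\max(M,U)+2\kappa U-(3+\kappa)\le6.42\,\frac{5U+1}2+2.78\,U-4.38<19U .
\]
This proves Proposition~\ref{prop} and Theorem~\ref{thm:main}. \hfill$\square$

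{\em Known patch types.} In the case $\theta\ge1$ of Lemma~\ref{lem:patch}, the bound $\E\sum_{k<x}(1-\theta/\lambda_k)_+$ on the value of a visit holds even if $\Lambda$ is revealed on arrival. Theorem~\ref{thm:main} thus also holds against a forager that sees each patch's type, whenever that forager's optimal mean time is below $x\tau$.

\section{Small patches, long term rates, and deadlines}
\label{sec:other}

We return to the untruncated counts $F_n$, and write $N_x$ and $X_x$ for the variables $N$ and $X$ at quota $x$. Charging the exploitation time to individual chunks gives
\begin{equation}
X_x=\sum_{f=1}^x\frac{N_f}{\min(F_{N_f},x)}\le X_m+\sum_{f=m+1}^x\frac{N_f}f\qquad(0\le m\le x), \label{chunks}
\end{equation}
with $X_0=0$. Also, Eq.~(\ref{lower}) with $v=\theta n$ shows that, for any $\theta>0$ and any cap in $G$,
\begin{equation}
F_n\ge\min\{\theta n,\ F_{n-1}+G_n(1/\theta)\}. \label{reflect}
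\end{equation}

\subsection{Patches that are small compared with the quota}

\begin{theorem}\label{thm:small}
If every patch holds at most $m$ chunks, meaning $\lambda_m=0$, then for all $x\ge m$ the share rule satisfies
\[
\E T_x\le3\big(1+2\sqrt{m/x}\,\big)^2\,T_x^* .
\]
\end{theorem}

\begin{proof}
Put $\theta=x/T_x^*$. By Eq.~(\ref{hyp}), we can scale $G_n(1/\theta)$ down to $Y_n\in[0,m]$ with mean $\theta$ and hence variance at most $m\theta$. Define $L_0=0$ and $L_n=\min(\theta n,L_{n-1}+Y_n)$, so that $L_n\le F_n$ by Eq.~(\ref{reflect}). The deficit $Q_n=\theta n-L_n$ obeys $Q_n=(Q_{n-1}+\theta-Y_n)_+$. Thus $Q_n^2-nm\theta$ is a supermartingale.

Fix $f\ge m$ and $k\ge1$, and let $\nu=\min(N_f,k)$. Then $L_\nu\le f+m$, so $y=\theta\,\E\nu$ satisfies $y\le f+m+\sqrt{my}$. This implies $y\le4f$, and then $y\le f+3\sqrt{mf}$. Letting $k\to\infty$ gives $\theta\,\E N_f\le f+3\sqrt{mf}$.

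The function $G$ is the same for the caps $m$ and $x$. Proposition~\ref{prop} with quota $m$ and $U=m/\theta$ therefore gives $\theta\,\E X_m\le19m$. By Eqs.~(\ref{split}) and~(\ref{chunks}),
\[
\theta\,\E T_x\le2(x+3\sqrt{mx})+19m+(x-m)+6\sqrt m(\sqrt x-\sqrt m)=3(\sqrt x+2\sqrt m)^2. \qedhere
\]
\end{proof}

\subsection{Long term intake rate}

The optimal long term rate is $R^*=\sup_\sigma\E K(\sigma)/(1+\E\sigma)$, taken over departure rules $\sigma$ with finite mean.

\begin{theorem}\label{thm:rate}
In every environment the share rule has $\liminf_{t\to\infty}F(t)/t\ge R^*/3$ almost surely. The constant is sharp for this rule.
\end{theorem}

\begin{proof}
Let $0<\theta<R^*$. Lemma~\ref{lem:patch}, applied to a single visit, gives $\E G(1/\theta)>\theta$ for a large enough cap. Iterating Eq.~(\ref{reflect}) and using the strong law of large numbers,
\[
F_n\ge\min_{0\le k\le n}\Big\{\theta k+\sum_{k<j\le n}G_j(1/\theta)\Big\}\ge\theta n-o(n).
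\]
Thus $N_f\le(1+o(1))f/\theta$. Eqs.~(\ref{split}) and~(\ref{chunks}) give $T_f\le(3+o(1))f/\theta$, and we let $\theta\uparrow R^*$.

For sharpness, let every patch hold one chunk, found at rate $\lambda$. Then $F_n/n\to1-\e^{-\lambda}$ and $t_n/n\to3$, whereas $R^*\ge\lambda/(1+\lambda)$. Let $\lambda\to\infty$.
\end{proof}

\subsection{Intake by a deadline}

Let $V(T)$ be the supremum of $\E F(T)$ over strategies that know the environment and the deadline $T$.

\begin{theorem}\label{thm:deadline}
In every environment and for every $T$, the share rule has $\E F(220\,T)\ge V(T)$.
\end{theorem}

\begin{proof}
Take expectations in Eq.~(\ref{summed}), use Eq.~(\ref{sym}) and Lemma~\ref{lem:lag}, and let the quota tend to infinity. Eq.~(\ref{tn}) then gives $\E t_n\le(6.03+\kappa)n\le7.5\,n$.

Fix $x$ and a strategy with $v=\E\min(F(T),x)>0$, so that $T>1$. It suffices to show that the share rule has $\E F(220T)\ge v$. Suppose it does not. Lemma~\ref{lem:patch} with $\Theta=\min(T,T_x)$, and right continuity, give $\E G^T(T/v)\ge v/T$.

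Consider the first $\lceil4T\rceil$ indices $j\ge3T$, all of which satisfy $j\le7T+1$. Let $B_j$ be the event that $t_{j-1}\le210T$ and $F_{j-1}\le2v$. Two applications of Markov's inequality give $\Pb(B_j)\ge1-\frac14-\frac12$, and $B_j$ is independent of patch $j$.

On $B_j$, visit $j$ ends by time $220T$. Moreover $jk/(F_{j-1}+k)\ge T\min(k/v,1)$ for every $k$, so $K_j\ge G_j^T(T/v)$. Summing over $j$ gives $\E F(220T)\ge4T\cdot\frac14\cdot v/T=v$, a contradiction.
\end{proof}

\section{Limits on learning the distribution of patch types}
\label{sec:limits}

\subsection{Three competing uses of time}

Consider any uninformed strategy. It may randomize, revisit patches and hold any prior over environments. Let $C$ be the supremum of $\E T_x/T_x^*$ over all quotas and all non-depleting environments with at most three patch types. Let $C_\infty$ be the supremum of $\limsup_{x\to\infty}\E T_x/T_x^*$ over binary non-depleting environments. Clearly $1\le C_\infty\le C$.

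\begin{theorem}\label{thm:lower}
Every uninformed strategy satisfies
\[
\frac2C+\frac1{C_\infty}\le1 .
\]
In particular $C\ge3$, and $C_\infty=1$ implies $C=\infty$.
\end{theorem}

\begin{proof}
We may assume $C<\infty$. Fix a small $\epsilon>0$. In the \emph{reference environment}, a patch has constant rate $r=\epsilon^4$ with probability $\epsilon$ and is otherwise empty. Let $A_1(t)$, $A_2(t)$ and $A_3(t)$ be the times spent up to $t$ traveling, searching empty patches, and searching productive patches. The martingale $F(t)-rA_3(t)$ has variance at most $rt$. We will bound
\[
I_i(L)=\frac1L\,\E\int_0^{L/(2\epsilon)}\e^{-A_i(t)/L}\,dt,\qquad i=1,2,3 .
\]

Perturb the environment by giving each empty patch, independently with probability $\eta$, a constant rate $\lambda$. The two runs can be coupled to agree until the first encounter in an altered patch. Given the reference run, no such encounter occurs by time $t$ with probability $\prod_j(1-\eta+\eta\e^{-\lambda s_j})$, where $s_j$ is the time spent in the $j$th empty patch visited. Each factor is at least $1-\eta$, and at least $\e^{-\eta\lambda s_j}$ by convexity. Writing $\Pb'$ for the perturbed law,
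\begin{equation}
\Pb'(T_x>t)\ge\E\max\big\{(1-\eta)^{A_1(t)},\ \e^{-\eta\lambda A_2(t)}\big\}-\Pb(F(t)\ge x). \label{couple}
\end{equation}

{\em Rare fast patches require travel.} Take $\eta=1-\e^{-1/L}$ and $\lambda=x^2$, and let $x\to\infty$. An informed forager can search each patch for time $2/x$, so $T_x^*\le(1+o(1))(L+1)/(1-\epsilon)$. Integrating Eq.~(\ref{couple}) gives $\limsup_{L\to\infty}I_1(L)\le C/(1-\epsilon)$.

{\em Rare slow patches require sampling.} Take $\lambda=\epsilon^2$, $\eta=1/(\epsilon^2L)$ and $x=\lceil\epsilon^3L\rceil$. An informed forager can wait up to $1/\epsilon$ for a first chunk, and then leave at the first deadline $S_1+i\epsilon^{-3}$ by which chunk $i+1$ has not arrived. In a patch of rate $r$, the first chunk comes in time with probability at most $\epsilon^3$, and the further stay has mean $\epsilon^{-3}/(1-\epsilon)$. Travel and search in unaltered patches thus cost at most $1/\epsilon+3$ per visit on average.

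By Eq.~(\ref{ballot}), an altered patch is kept forever with probability at least $(1-\e^{-\epsilon})(1-\epsilon)$. The mean number of visits is therefore at most $(1+O(\epsilon))\epsilon L$. The mean search time in altered patches before the quota is reached is at most $x/\lambda$. Hence $T_x^*\le(1+O(\epsilon))L$ for large $L$.

For $t\le L/(2\epsilon)$ we have $rt\le x/2$, so the last term of Eq.~(\ref{couple}) vanishes uniformly as $L\to\infty$ by Chebyshev's inequality. Integrating gives $\limsup_{L\to\infty}I_2(L)\le(1+O(\epsilon))C$.

{\em The reference environment requires exploitation.} Here $T_x^*\le x/r+O(1)$, so $\E T_x\le(C_\infty+o(1))x/r$. With $u=1/(rL)$ and $L\to\infty$,
\[
\E\int_0^\infty\e^{-uF(t)}dt=\sum_{x\ge1}(1-\e^{-u})\e^{-u(x-1)}\,\E T_x\le(C_\infty+o(1))L .
\]
Also $\E|\e^{-uF(t)}-\e^{-A_3(t)/L}|\le u\sqrt{rt}$, which vanishes uniformly for $t\le L/(2\epsilon)$. Thus $\limsup_{L\to\infty}I_3(L)\le C_\infty$.

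{\em Combining the requirements.} Put $Z=2/C+1/C_\infty$, $a_1=a_2=1/(ZC)$ and $a_3=1/(ZC_\infty)$. These weights sum to 1, and $a_1$ is the smallest. Since $A_1+A_2+A_3\le t$, convexity gives $\e^{-t/L}\le\sum_ia_i\e^{-A_i(t)/(a_iL)}$. Integrating over $t\le a_1L/(2\epsilon)$,
\[
1-\e^{-a_1/(2\epsilon)}\le\sum_ia_i^2I_i(a_iL).
\]
Letting $L\to\infty$ and then $\epsilon\to0$ yields $1\le2a_1^2C+a_3^2C_\infty=1/Z$.
\end{proof}

\subsection{Patches that improve with feeding}

Our only structural assumption on a patch type was that its rates never increase. The following adaptation of the lower bound for restarts in Ref.~\cite{luby} shows that it cannot be dropped.

\begin{theorem}\label{thm:rise}
If arbitrary rate sequences are allowed, every uninformed strategy has $\sup\E T_x/T_x^*=\infty$.
\end{theorem}

\begin{proof}
Fix an integer $J\ge1$, and run the strategy until $t=J2^{J-2}$ with all rates equal to 1. For $1\le i\le J$, let $n_i$ count the patches that have yielded at least $2^i$ chunks. Then $\sum_i2^in_i\le2F(t)$ and $\E F(t)\le t$. Hence $2^{i-J}\E n_i\le1/2$ for some $i$.

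Now alter each patch independently with probability $2^{i-J}$, so that its rate becomes $x^2$ after $2^i$ chunks. The two runs agree up to time $t$ with probability at least $1/2$, so $\E T_x\ge(1/2-o(1))t$ as $x\to\infty$. An informed forager can take $2^i$ chunks from each patch and then wait a further $2/x$. This gives $T_x^*\le2^{J+1}$ for large $x$. The ratio is at least $J/16-o(1)$, and $J$ is arbitrary.
\end{proof}

\section{Discussion}

\subsection{Summary}

Optimal patch leaving depends delicately on the environment, but performance within a constant factor of optimal does not. One normalized accumulator achieves it for time minimizers and energy maximizers alike~\cite{schoener}, without representing any patch type (Table~\ref{tab}). The best worst case factor for an uninformed forager with a quota lies between 3 and 25. We have not determined its exact value, and we do not expect the constants 25 and 220 to be tight.

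\begin{table}[h]
\begin{tabular}{lll}
\hline
\textit{Objective} & \textit{Environment} & \textit{Guarantee of the share rule}\\
\hline
Time to a quota $x$ & any & $\E T_x\le25\,T_x^*$\\
Time to a quota $x\ge m$\quad & at most $m$ chunks per patch\quad & $\E T_x\le3(1+2\sqrt{m/x})^2\,T_x^*$\\
Long term rate & any & at least $R^*/3$\\
Intake by a deadline $T$ & any & $\E F(220\,T)\ge V(T)$\\
\hline
\end{tabular}
\caption{\textbf{Guarantees of a single rule.} Each benchmark knows the environment and the objective.}
\label{tab}
\end{table}

\subsection{Relation to other work}

\noindent\textbf{Accumulators and relative payoffs.} The ingredients of the share rule are familiar. Waage~\cite{waage} proposed that each encounter increments a decaying tendency to stay. Davidson and El Hady~\cite{davidson} coupled such an accumulator to a running estimate of environmental quality. Allocating effort according to a share of past payoffs is the idea behind Harley's relative payoff sum~\cite{harley}. To our knowledge, no earlier patch leaving rule has been shown to have a bounded loss uniformly over environments and quotas.

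\noindent\textbf{Learning the optimal policy.} McNamara and Houston~\cite{mh} studied a rule that learns the MVT threshold in the long run, and Neely~\cite{neely} gives convergence rates for related renewal problems. Refs.~\cite{kde,ke} treat Bayesian learning within parametric families. Our results need no such family. Theorem~\ref{thm:lower} adds that convergence to optimal behavior in every environment forces an arbitrarily large relative delay for some environment and quota.

\noindent\textbf{Bandits, stopping and restarts.} Patch foraging resembles a bandit with infinitely many arms~\cite{berry} whose rewards may decay~\cite{kim,suk}. The regret bounds in these works are additive, and assume bounded mean rewards and a regular upper tail of arm quality. Our bounds are multiplicative, need neither assumption, and include travel costs.

Constant factors are known for selecting one value from an unknown distribution~\cite{correa}, and for holding values over time when the distribution is known~\cite{abels}. In both problems each value is seen on arrival and the horizon is known. Eq.~(\ref{sym}) is a fractional version of the classical symmetry argument for records used in secretary problems. Luby, Sinclair and Zuckerman~\cite{luby} showed that restarting a search with an unknown run time distribution costs a logarithmic factor, and that this is unavoidable. In the foraging problem, nonincreasing encounter rates reduce the cost to a constant.

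\subsection{Experimental applications}

The share rule has no parameters to fit. It predicts that residence time is affine in the number of chunks found, with intercept $\tau$ and slope $\tau$ divided by the running mean harvest. It also predicts that an animal will keep leaving even the best non-depleting patches.

In a fixed laboratory task such departures look like errors, and a specialist can do up to three times better in the long run. Theorem~\ref{thm:lower} shows that some persistent loss is unavoidable for any forager with a guarantee across habitats. The two accounts could be separated by introducing rare rich patches without warning.

\subsection{Model extensions}

Our proofs use independent patches from a fixed distribution, equal chunk values and a constant travel time. They do not cover the clearing of a finite arena~\cite{kde} or replenishing patches~\cite{ke}. For variable travel times, Eq.~(\ref{rule}) suggests replacing $\tau$ by its running mean, and it is open whether a similar guarantee then holds. It is also open whether some uninformed strategy attains the factor 3 for all environments and quotas.

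\end{document}
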